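# SEPARATING THE MEASURABILITY CLASSES OF MARKOV POLICIES IN FINITE HORIZON STOCHASTIC CONTROL WITH INFINITE OPTIMAL COST OR RELATIVE ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shreve and Bertsekas proved that a finite horizon Borel problem has $\varepsilon$-optimal nonrandomized Markov policies if none of its optimal cost functions takes the value $-\infty$. They also observed that their theory needs only limit measurable policies. We show that, for nonrandomized Markov policies, the measurability class becomes decisive once the value $-\infty$ is allowed or, with bounded costs, once the error is measured relative to the optimal cost. In each setting we construct a two-stage problem with continuous data and countably many controls that has arbitrarily good universally measurable policies, while no limit measurable policy, and indeed no universally Baire policy, meets any error bound. Other problems separate in the same way all successive levels of Selivanovskij's hierarchy, and separate universally measurable from arbitrary policies. For still others the existence of a nearly optimal policy is independent of ZFC. Finally, for a three-stage problem with continuous data and costs unbounded in both directions, the validity of dynamic programming under outer integration with unrestricted control functions is independent of ZFC.

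## 1. Introduction

Suppose that a system evolves according to $x_{k+1}=f(x_k,u_k,w_k)$, and that the controls $u_k=\mu_k(x_k)$ are to be chosen so as to minimize the expected value of $\sum_{k=0}^{N-1}g(x_k,u_k,w_k)$. The Dynamic Programming (DP) algorithm starts from $J_0=0$ and iterates the mapping

$$
(1)\qquad T(J)(x)=\inf_u E\{g(x,u,w)+J[f(x,u,w)]\mid x,u\}.
$$

On uncountable spaces one must decide which functions $\mu_k$ to admit. Borel functions are too few to give everywhere $\varepsilon$-optimal policies (Blackwell [2]), and Blackwell, Freedman and Orkin [4] admitted analytically measurable ones. Shreve and Bertsekas [16] compared these choices with two more, namely universally measurable functions and, by means of outer integration, arbitrary functions.

When the optimal costs $J_k^*$ never equal $-\infty$, the last three choices all give $J_N^*=T^N(J_0)$ and $\varepsilon$-optimal policies [16, § 4 and Cors. 5.1, 5.2]. The closing remark of [16, § 6] adds that the results for universally measurable policies persist for the much smaller limit $\sigma$-algebra of Selivanovskij [13], [14]. Further classes generated from Borel functions were proposed by Blackwell [3] and Shreve [15]. See [21, § 1] for this history.

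When $J_N^*$ can be $-\infty$, the conclusion of [16, Prop. 1(b)] is only that a sequence of policies converges to optimality. It is known that an $\varepsilon$-optimal nonrandomized Markov policy can then fail to exist [1, Chap. 8], although semi-Markov ones do exist under the usual integrability conditions [1], [7], [20]. For example, let the initial state $n$ lead with probability $1/n$ to a single state at which any reward may be named. Such examples are countable, so they treat all classes of policies alike. They leave open whether the simpler classes contain a good policy whenever there is one.

We show that they do not. We consider problems with $g\le0$ and $J_2^*\equiv-\infty$, where the goal is an optimal or $\varepsilon$-optimal policy. We also consider problems with $0\le g\le1$ and $J_2^*>0$, where the goal is $J_{2,\pi}\le(1+\varepsilon)J_2^*$. All have two stages, continuous data, and countable control and disturbance spaces. For nonrandomized Markov policies in both settings we prove the following.

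* Every countable level of Selivanovskij's hierarchy is insufficient for some problem for which the next level suffices.
* For one problem, universally measurable policies suffice and universally Baire policies do not. In particular, limit measurable policies do not. This is a theorem of ZFC. If an inaccessible cardinal is consistent, then it is consistent that no policy definable from reals and ordinals suffices.
* For another problem, only policies that are not universally measurable suffice.
* Whether any policy suffices can be independent of ZFC. It can be equivalent to the continuum hypothesis (CH).

Thus if the hypothesis $J_k^*>-\infty$ of [16, Cors. 4.2, 5.1, 5.2(a)] is removed, or the constant tolerance is replaced by a relative one, the frameworks cease to agree. We also examine the equality $J_N^*=T^N(J_0)$ without the hypotheses of [16, Prop. 1]. An example in [16, § 3] shows that it can fail. We show that for $N=3$ it can depend on the framework, and that with unrestricted policies it can be undecidable.

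Additional axioms have entered this subject before, through the measurability of projective value functions and selectors [12], [20]. Here the mechanism is different. The DP iterates in our two-stage problems are continuous, and all the difficulty comes from the fact that $\mu_1$ must serve every initial state at once. We know of no earlier problem that separates limit measurable from universally measurable policies.

Our main device replaces a witness for an analytic condition by a bound on that witness. This idea is familiar from recursion theory (Solovay [18]) and has been used in Borel combinatorics (Todorčević and Vidnyánszky [19]). The other set theoretic ingredients are classical.

Section 2 describes the model. Section 3 converts a general combinatorial problem into two control problems. This result is applied to measurable policies in § 4 and to unrestricted policies in § 5. Appendix A contains two lemmas on partitions of the square.

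## 2. Problem formulation

We work in ZFC, and independence statements presuppose its consistency. We write $\omega=\{0,1,\dots\}$, $\mathcal N=\omega^\omega$ and $I=[0,1]$. Lebesgue measure is $\lambda$, and $\sqcup$ denotes topological sum.

The model is that of [16, § 2]. It has a state space $S$, a control space $C$, a disturbance space $W$ with kernel $p(dw|x,u)$, a system function $f$, a one-stage cost $g$ and a horizon $N$. For $\mu:S\to C$ and $J:S\to[-\infty,+\infty]$ put

$$
T_\mu(J)(x)=\int^*\{g[x,\mu(x),w]+J[f(x,\mu(x),w)]\}\,p(dw|x,\mu(x)),
$$

and let $T(J)=\inf_\mu T_\mu(J)$. The outer integral of a nonnegative function is the infimum of the integrals of its measurable majorants. In general $\int^*\psi=\int^*\psi^+-\int^*\psi^-$, with $\infty-\infty=+\infty$. In all our two-stage problems the integrals are ordinary sums.

A *policy* is a sequence $\pi=(\mu_0,\dots,\mu_{N-1})$ of functions from $S$ to $C$. Thus policies are nonrandomized and Markov unless we say otherwise. The cost of $\pi$ is $J_{N,\pi}=(T_{\mu_0}\cdots T_{\mu_{N-1}})(J_0)$, and $J_N^*$ is the pointwise infimum of the costs of the admitted policies. By monotonicity, $J_{N,\pi}\ge T^N(J_0)$ for every $\pi$.

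A policy is *optimal* if $J_{N,\pi}=J_N^*$. It is *$\varepsilon$-optimal* if $J_{N,\pi}\le J_N^*+\varepsilon$ where $J_N^*>-\infty$ and $J_{N,\pi}\le-1/\varepsilon$ elsewhere. When $0<J_N^*<\infty$, the *ratio* of $\pi$ is

$$
\rho(\pi)=\sup_{x\in S}\,J_{N,\pi}(x)/J_N^*(x).
$$

We call a problem *continuous* if $S$ and $W$ are Polish, $C=\omega$, all controls are allowed at all states, $f$ and $p$ are continuous, and $g$ is real-valued and continuous.

On a Polish space let $\mathcal L^0$ be the Borel $\sigma$-algebra. For $0<\alpha<\omega_1$, let $\mathcal L^\alpha$ be the $\sigma$-algebra generated by the results of the Suslin operation on members of $\bigcup_{\beta<\alpha}\mathcal L^\beta$. Then $\mathcal L^1$ is the analytic $\sigma$-algebra, and $\mathcal L=\bigcup_\alpha\mathcal L^\alpha$ is the limit $\sigma$-algebra [1, App. B], [14]. Let $\mathcal U$ be the universally measurable sets and $\mathcal P$ the class of all sets. Each of these classes is closed under continuous preimages. A *$\mathcal C$-policy* is one whose components are $\mathcal C$-measurable.

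A set is *universally Baire* if its preimage under every continuous mapping from a completely metrizable space, separable or not, has the Baire property (cf. [8]). A set is $\boldsymbol\Sigma^1_2$ if it is the projection of a coanalytic set. We use the following classical facts, for which see [11] and [1, App. B].

(F1) An analytic subset of a product of Polish spaces has an analytically measurable selector on its projection (Jankov–von Neumann).

(F2) On $\mathcal N$ we have $\mathcal L^\alpha\ne\mathcal L^{\alpha+1}$ for all $\alpha<\omega_1$ [13]. Every set in $\mathcal L$ is $\boldsymbol\Sigma^1_2$.

(F3) In any topological space the Suslin operation preserves the Baire property. Hence every set in $\mathcal L$ is universally Baire.

(F4) In the Polish space $LO$ of linear orders of $\omega$, the set $WO$ of well-orders is coanalytic. On each analytic subset of $WO$ the order types are bounded below $\omega_1$. The isomorphism class of a countable structure is Borel.

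The first lemma is implicit in [16]. It explains why our examples must use either the value $-\infty$ or a tolerance that varies with the state.

**LEMMA 1.** *In a continuous problem, and more generally in the Borel model of [16, § 6], there is for each $\varepsilon>0$ an analytically measurable policy $\pi$ such that $J_{N,\pi}\le T^N(J_0)+\varepsilon$ wherever $T^N(J_0)>-\infty$.*

*Proof.* Suppose $\pi$ has this property for horizon $k$ and tolerance $\delta$. By [16, Prop. 5(a)] there is an analytically measurable $\mu$ with $(T_\mu T^k)(J_0)\le T^{k+1}(J_0)+\delta$ wherever $T^{k+1}(J_0)>-\infty$. At those states [16, Lemma 1(c)] gives $T_\mu(J_{k,\pi})\le(T_\mu T^k)(J_0)+2\delta$. So $(\mu,\pi)$ has the property for horizon $k+1$ and tolerance $3\delta$. The result follows by induction from $k=0$. Q.E.D.

## 3. Main results

A *test* on a Polish space $X$ is a pair $(\xi,b)\in X^\omega\times\mathcal N$ with $b(i)\ge i$ for all $i$. A function $h:X\to\omega$ *passes* the test if

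$$
(2)\qquad h(\xi_i)\ge b(i)\quad\text{for infinitely many } i.
$$

It passes a set of tests if it passes each member.

Two cases will recur. If the values $h(\xi_i)$ are bounded, then $h$ does not pass. If they are distinct and $b(i)=i$ for all $i$, then $h$ passes, since otherwise for large $n$ the $n+1$ numbers $h(\xi_0),\dots,h(\xi_n)$ would all be less than $n$.

We want to use tests as initial states, so we must first replace a complicated set of tests by a continuously parameterized one.

**LEMMA 2.** *Let $K$ be a $\boldsymbol\Sigma^1_2$ set of tests on $X$. There are Polish spaces $Z$ and $R$, with $X$ open and closed in $R$, and a continuous mapping $z\mapsto(\eta^z,d^z)$ from $Z$ to the tests on $R$, whose range $K'$ has the following properties.*

(a) *If $H:R\to\omega$ passes $K'$, then its restriction to $X$ passes $K$.*

(b) *If $h$ passes $K$, then $K'$ is passed by a function that equals $2h+1$ on $X$ and is analytically measurable on $R-X$.*

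*Proof.* Let $Y$ be the product of the Polish space of all tests on $X$ with $\mathcal N$, and let $(\xi^y,b^y)$ denote the first component of $y\in Y$. Choose a coanalytic set $Y_0\subset Y$ whose projection is $K$. Choose a closed set $F\subset Y\times\mathcal N$ whose projection is $Y-Y_0$. The section $F_y$ is empty exactly when $y\in Y_0$.

Let $Z$ be the set of $(y,c)\in Y\times\mathcal N$ such that $c(i)\ge i$ for all $i$ and

$$
(3)\qquad\text{every } a\in F_y \text{ satisfies } a(i)\ge c(i)\text{ for infinitely many } i.
$$

For $c$ with $c(i)\ge i$, condition (3) is violated if and only if $(y,c)$ lies in one of the sets

$$
D_n=\{(y,c):\text{some } a\in F_y\text{ satisfies } a(i)<\max\{c(i),n\}\text{ for all } i\}.
$$

Each $D_n$ is closed. Indeed, the witnesses $a$ for a convergent sequence in $D_n$ are bounded in each coordinate, so a subsequence of them converges to a witness for the limit. Hence $Z$ is a $G_\delta$ set and is Polish.

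Put $R=X\sqcup(Y\times\omega)$. For $z=(y,c)$ define

$$
\eta^z_{2i}=\xi^y_i,\qquad d^z(2i)=2b^y(i)+1,\qquad \eta^z_{2i+1}=(y,i),\qquad d^z(2i+1)=2c(i)+1.
$$

This is a test on $R$, and it depends continuously on $z$.

(a) Suppose $y\in Y_0$ and $H$ does not pass $(\xi^y,b^y)$. Let $c(i)=H(y,i)+i$. Since $F_y$ is empty, $z=(y,c)$ belongs to $Z$. We have $H(\eta^z_j)<d^z(j)$ for all odd $j$ and all large even $j$, so $H$ does not pass $K'$.

(b) By (F1) there is an analytically measurable $\varphi:Y\to\mathcal N$ with $\varphi(y)\in F_y$ for $y\notin Y_0$. Let $H=2h+1$ on $X$ and $H(y,i)=2\varphi(y)(i)+1$. Fix $z=(y,c)\in Z$. If $y\in Y_0$, then $H(\eta^z_j)\ge d^z(j)$ for infinitely many even $j$, because $h$ passes $K$. If $y\notin Y_0$, the same inequality holds for infinitely many odd $j$, by (3). Q.E.D.

**PROPOSITION 1.** *Let $K$ be a $\boldsymbol\Sigma^1_2$ set of tests on a Polish space $X$. There are continuous two-stage problems $P(K)$ and $Q(K)$, each containing $X$ as an open and closed set of states, with the following properties.*

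(a) *In $P(K)$ we have $g\le0$ and $W=\omega$, the motion does not depend on the control, and $J_2^*\equiv-\infty$. In $Q(K)$ we have $0\le g\le1$ and $W=\{0,1\}$, and $J_2^*$ is positive and continuous. In both problems $J_2^*=T^2(J_0)$ for every class of policies that includes the constant ones.*

(b) *Suppose $\pi=(\mu_0,\mu_1)$ is $\varepsilon$-optimal in $P(K)$ for some $\varepsilon>0$, or has finite ratio in $Q(K)$. Then for some $r\in\omega$ the restriction of $\mu_1+r$ to $X$ passes $K$.*

(c) *Let $\mathcal C$ be $\mathcal L^\alpha$ with $\alpha\ge1$, or $\mathcal L$, $\mathcal U$ or $\mathcal P$. If a $\mathcal C$-measurable function passes $K$, then $P(K)$ has an optimal $\mathcal C$-policy, and $Q(K)$ has $\mathcal C$-policies with ratio arbitrarily close to $1$.*

*Proof.* We use the objects of Lemma 2. Under the hypothesis of (c), that lemma provides a $\mathcal C$-measurable $H:R\to\omega$ that passes $K'$.

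*The problem $P(K)$.* Let

$$
S=(Z\times\omega)\sqcup R\sqcup\{v_0,v_1,\dots\}\sqcup\{*\},
$$

where the $v_j$ are isolated points. The control $u$ costs $-u$ on $R\cup\{v_0,v_1,\dots\}$ and costs $0$ elsewhere.

From $(z,m)$ the system moves to $\eta^z_j$ with probability $2^{-j-1}/(d^z(j)+1)$ for each $j\ge m$, and to $*$ with the remaining probability. From any other state it moves to $v_j$ with probability $2^{-j-1}$, $j\ge0$. We let $w=j+1$ produce the $j$th move and $w=0$ the move to $*$. Then $f$ is continuous. So is $p$, because $p(\{j+1\}|x,u)$ is locally constant and at most $2^{-j-1}$.

The costs of the constant policies $\mu_0=\mu_1=k$ tend to $-\infty$ at every state, which gives (a). For any policy,

$$
(4)\qquad J_{2,\pi}(z,m)=-\sum_{j\ge m}2^{-j-1}\,\frac{\mu_1(\eta^z_j)}{d^z(j)+1}.
$$

If $\mu_1$ does not pass $(\eta^z,d^z)$, then $J_{2,\pi}(z,m)\ge-2^{-m}$ for all large $m$, so $\pi$ is not $\varepsilon$-optimal for any $\varepsilon$. With Lemma 2(a) this proves (b), with $r=0$.

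For (c), let $\mu_0=0$. Let $\mu_1=4^H$ on $R$, $\mu_1(v_j)=2^j$, and $\mu_1=0$ elsewhere. Whenever $H(\eta^z_j)\ge d^z(j)$, the $j$th term of the sum in (4) is at least $2^{-j-1}2^{d^z(j)}\ge1/2$. Hence $J_{2,\pi}(z,m)=-\infty$. At all other states $J_{2,\pi}=-\sum_j2^{-j-1}2^j=-\infty$.

*The problem $Q(K)$.* Let $R'=R\sqcup(Z\times\omega)$ and

$$
S=(Z\times\omega\times\omega)\sqcup R'\sqcup\{*,\circ\}.
$$

The control $u$ costs $2^{-u}$ on $R'$, costs $0$ at $*$, and costs $1$ at $\circ$. From all these states the system moves to $\circ$.

At a state $s=(z,m,n)$, the control $u$ has a target $\tau(s,u)\in R'$ and a level $l(s,u)\in\omega$, given by

$$
(\tau(s,u),\,l(s,u))=\begin{cases}(\eta^z_u,\ d^z(u))&\text{if } m\le u\le n,\\ ((z,m),\ n)&\text{otherwise.}\end{cases}
$$

Let $\delta(s)=\min_u2^{-l(s,u)}$. This function is positive and locally constant. The cost at $s$ is $\delta(s)$ for every control. The system moves to $\tau(s,u)$ with probability $\delta(s)2^{l(s,u)}$, and otherwise to $*$. These data are continuous, and

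$$
(5)\qquad J_{2,\pi}(s)=\delta(s)\bigl[1+2^{\,l(s,u)-\mu_1(\tau(s,u))}\bigr],\qquad u=\mu_0(s).
$$

The function $T^2(J_0)$ equals $\delta(s)$ at $s$, equals $1$ on $R'\cup\{*\}$, and equals $2$ at $\circ$. The costs of the constant policies converge to it, which gives (a).

For (b), choose $r\in\omega$ with $\rho(\pi)\le1+2^r$. Given $z$ and $m$, take $n>\mu_1(z,m)+r$, and let $s=(z,m,n)$ and $u=\mu_0(s)$. By (5),

$$
(6)\qquad l(s,u)\le\mu_1(\tau(s,u))+r.
$$

Our choice of $n$ excludes the target $(z,m)$. Therefore $u\ge m$ and $\mu_1(\eta^z_u)+r\ge d^z(u)$. Since $z$ and $m$ are arbitrary, $\mu_1+r$ passes $K'$, and Lemma 2(a) applies.

For (c), let $j(z,m)$ be the least $j\ge m$ with $H(\eta^z_j)\ge d^z(j)$. This is a $\mathcal C$-measurable function. Fix $k\in\omega$ and define

$$
\mu_0(z,m,n)=j(z,m),\qquad\mu_1(z,m)=j(z,m)+k,\qquad\mu_1=H+k\ \text{ on } R.
$$

Give $\mu_0$ and $\mu_1$ the value $k$ elsewhere. The exponent in (5) is at most $-k$, both when $j(z,m)\le n$ and when $j(z,m)>n$. On $R'$ the cost is $1+2^{-k}$, and at $*$ and $\circ$ it is optimal. Hence $\rho(\pi)\le1+2^{-k}$. Q.E.D.

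We call a policy *acceptable for $K$* if it satisfies the hypothesis of Proposition 1(b) in $P(K)$ or in $Q(K)$. We call a class $\mathcal C$ *adequate for $K$* if it satisfies both conclusions of Proposition 1(c). Thus an acceptable policy meets some error bound in one of the two problems, while an adequate class meets every error bound in both.

*Remark.* In both problems a Borel policy that remembers $x_0$ can meet any error bound. In $P(K)$ randomization also removes the difficulty, since one can choose $2^j$ with probability $2^{-j-1}$.

In $Q(K)$ randomization does not help. Given a randomized Markov policy of ratio at most $1+2^r$, let $\hat\mu_1(x)$ be the least $k$ such that $2^{-k}\le\sum_u2^{-u}\mu_1(\{u\}|x)$. For each $s$, some control $u$ satisfies (6) with $\hat\mu_1$ in place of $\mu_1$, and so $\hat\mu_1+r$ passes $K$. Our negative results for $Q(K)$ therefore also hold for randomized Markov policies.

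## 4. Models with measurable policies

The next proposition shows that neither a level of the limit $\sigma$-algebra nor the whole of it can take the place of $\mathcal U$.

**PROPOSITION 2.** (a) *For each $\alpha<\omega_1$ there is a $\boldsymbol\Sigma^1_2$ set of tests for which $\mathcal L^{\alpha+1}$ is adequate and no $\mathcal L^\alpha$-policy is acceptable.*

(b) *There is a $\boldsymbol\Sigma^1_2$ set of tests for which $\mathcal U$ is adequate and no universally Baire policy is acceptable. In particular, no limit measurable policy is acceptable.*

*Proof.* By Proposition 1 it suffices in each case to find a set $K$ that is passed by a function of the first class and by no function of the second.

(a) By (F2) there is a subset of $\mathcal N$ of the form

$$
A=\bigcup_{a\in\mathcal N}\bigcap_kA_{a|k},\qquad A_\sigma\in\mathcal L^\alpha,
$$

that is not in $\mathcal L^\alpha$. For $t\in\mathcal N$ let $B_t=\{a:t\in A_{a|k}\text{ for all }k\}$. This set is closed, and it is nonempty exactly when $t\in A$.

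Let $D$ be the set of $(t,b)\in\mathcal N\times\mathcal N$ for which there is an $n$ with the following property: for every $k$, some $\sigma\in\omega^k$ satisfies

$$
\sigma(i)<\max\{b(i),n\}\ \text{ for } i<k,\qquad t\in\bigcap_{l\le k}A_{\sigma|l}.
$$

Then $D$ belongs to the product of $\mathcal L^\alpha$ with the Borel $\sigma$-algebra. If $b(i)\ge i$ for all $i$, König's lemma shows that $(t,b)\in D$ if and only if some $a\in B_t$ satisfies $a(i)<b(i)$ for all large $i$.

Take $X=\mathcal N\times\omega$. Let $K$ consist of the tests $(\xi,b)$ such that $\xi_i=(t,i)$ for all $i$, where $t\in A$ and $(t,b)\notin D$. This set is in $\mathcal L$, so it is $\boldsymbol\Sigma^1_2$.

For $t\in A$ let $h(t,\cdot)$ be the lexicographically least element of $B_t$, and for $t\notin A$ let $h(t,\cdot)=0$. Then $h$ passes $K$. For each $\sigma$, the set of $t$ such that $B_t$ contains an extension of $\sigma$ is obtained by the Suslin operation from $\mathcal L^\alpha$. The first $k$ terms of $h(t,\cdot)$, for $t\in A$, form the least $\sigma\in\omega^k$ having such an extension. Hence $h$ is $\mathcal L^{\alpha+1}$-measurable.

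Now let $h$ be any function that passes $K$, and put $b_t(i)=h(t,i)+i+1$. The test with points $(t,i)$ and bounds $b_t$ is not passed by $h$, so it is not in $K$. Thus $t\in A$ implies $(t,b_t)\in D$. Conversely, $(t,b_t)\in D$ implies $B_t\neq\emptyset$. Therefore

$$
A=\{t:(t,b_t)\in D\}.
$$

If $h$ were $\mathcal L^\alpha$-measurable, we would have $A\in\mathcal L^\alpha$.

(b) Take $X=LO\times\omega$. For $x=(\prec,n)\in WO\times\omega$, let $\beta(x)$ be the order type of $\prec$, and let $\alpha(x)<\beta(x)$ be the position of $n$ in that order. Let $K$ consist of the tests $(\xi,b)$ such that $b(i)=i$ and $\xi_i\in WO\times\omega$ for all $i$, and

$$
(7)\qquad\text{the }\beta(\xi_i)\text{ are all equal and the }\alpha(\xi_i)\text{ are distinct.}
$$

Equivalently, the first order is a well-order, and there are isomorphisms of all the orders onto it that carry the marked points to distinct points. So $K$ is the intersection of a coanalytic and an analytic set, and it is $\boldsymbol\Sigma^1_2$.

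For each $\beta<\omega_1$ choose an injection $e_\beta:\beta\to\omega$. Let $h(x)=e_{\beta(x)}(\alpha(x))$ on $WO\times\omega$, and let $h=0$ elsewhere. Along every test in $K$ the values of $h$ are distinct, so $h$ passes $K$.

Let $q$ be a probability measure on $X$. The coanalytic set $WO\times\omega$ is the union of a Borel set $B$ and a $q$-null set. By (F4), $B$ meets only countably many isomorphism classes, and these are Borel. Since $h$ is constant on each class, it is Borel measurable on $B$. Hence $h$ is universally measurable.

Now let $h:X\to\omega$ be any universally Baire function. We find a test in $K$ along which $h$ is constant. The argument is the topological form of collapsing $\omega_1$ by forcing.

Give $\omega_1$ the discrete topology, and let $\Omega$ be the set of injective sequences in $\omega_1^\omega$. It is closed, and hence completely metrizable. Its basic open sets are the sets $[\sigma]$ of extensions of finite injective sequences $\sigma$. For $s\in\Omega$ let $x_s=(\prec_s,0)$, where $i\prec_sj$ means $s(i)<s(j)$. The mapping $s\mapsto x_s$ is continuous. If $E$ is the range of $s$, then $\beta(x_s)$ is the order type of $E$, and $\alpha(x_s)$ is the order type of $E\cap s(0)$.

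The sets $\{s:h(x_s)=k\}$ have the Baire property. So for each $\gamma<\omega_1$ there are $k_\gamma\in\omega$ and a finite injective sequence $\sigma_\gamma$ beginning with $\gamma$ such that $h(x_s)=k_\gamma$ on a comeager subset of $[\sigma_\gamma]$. Choose distinct ordinals $\gamma_0,\gamma_1,\dots$ with a common value $k_{\gamma_i}=k$. For each $i$ choose dense open subsets $U_{i,0}\supset U_{i,1}\supset\cdots$ of $[\sigma_{\gamma_i}]$ on whose intersection $h(x_s)=k$.

We now lengthen finite sequences $\tau_i$, starting from $\tau_i=\sigma_{\gamma_i}$. At step $n$, let $E_n$ be the finite set of ordinals occurring in the current $\tau_0,\dots,\tau_n$. For each $i\le n$, extend $\tau_i$ injectively so that its range includes $E_n$. Then extend it properly so that $[\tau_i]\subset U_{i,n}$.

The limiting sequences $s_i\in\Omega$ satisfy $h(x_{s_i})=k$. They all have the range $\bigcup_nE_n$, and their first terms $\gamma_i$ are distinct. Thus the points $\xi_i=x_{s_i}$ satisfy (7), and $h$ does not pass $K$. The last assertion of (b) follows from (F3). Q.E.D.

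The universally measurable policies in part (b) were obtained from the axiom of choice. The following corollary shows that one cannot expect a definable substitute for them.

**COROLLARY 2.1.** *Let $K$ be the set of tests constructed for Proposition 2(b).*

(a) *If every uncountable projective set has a nonempty perfect subset, as is the case under projective determinacy, then no policy with projective graphs is acceptable for $K$.*

(b) *If ZFC is consistent with an inaccessible cardinal, then it is consistent with ZFC that no policy acceptable for $K$ is definable from reals and ordinals.*

*Proof.* An acceptable policy gives a function $h=\mu_1+r$ on $X$ that passes $K$. For $x\in WO\times\omega$ let $e(x)$ be the least value of $h$ on the isomorphism class of $x$.

For each well-order $\prec$, the function $n\mapsto e(\prec,n)$ is finite-to-one, since otherwise $h$ would be constant along a test in $K$. Hence the pairs $(e(\prec,n),\alpha(\prec,n))$, $n\in\omega$, have lexicographic order type $\omega$. Let $M$ be the set of well-orders $\prec$ for which these pairs increase with $n$. Since $e$ and $\alpha$ are invariant under isomorphism, $M$ contains exactly one order of each countably infinite type.

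Thus $M$ is uncountable, and by (F4) it has no nonempty perfect subset. It is defined from $h$ by quantification over reals and integers, which proves (a). For (b), use Solovay's model of ZFC [17, Thm. 2], in which every uncountable set of reals definable from a countable sequence of ordinals has a nonempty perfect subset. Q.E.D.

Next we show that ZFC cannot decide in every case whether the conclusion of [16, Cor. 5.1] survives the removal of its finiteness hypothesis.

**PROPOSITION 3.** *There is a $\boldsymbol\Sigma^1_2$ set of tests $K$, defined without parameters, for which the following are equivalent.*

(i) *Some policy, measurable or not, is acceptable for $K$.*

(ii) *The analytic $\sigma$-algebra is adequate for $K$.*

(iii) *Some element of $\mathcal N$ is not eventually dominated by any constructible element of $\mathcal N$.*

*These statements are independent of ZFC.*

*Proof.* Take $X=\omega$. Let $K$ consist of the tests with $\xi_i=i$ for all $i$ and with $b$ constructible. The constructible elements of $\mathcal N$ form a $\Sigma^1_2$ set without parameters [10, Chap. 25]. Using this definition in Lemma 2, we obtain problems $P(K)$ and $Q(K)$ that are also defined without parameters.

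If $h$ does not pass a test in $K$, it is eventually dominated by the constructible $b$ of that test. If $h$ is eventually dominated by a constructible $d$, it does not pass the test with $b(i)=d(i)+i+1$. So (iii) says that some function passes $K$. Every function on $\omega$ is Borel, and the equivalences follow from Proposition 1.

Statement (iii) is false if $V=L$. It is true after a Cohen real is added, since such a real is eventually dominated by no function of the ground model. Q.E.D.

The state spaces above were built for the purpose. Under CH, and for exact optimality, limit and universal measurability are already separated by a random walk on a compact group.

*Example.* Let $S=W=\{0,1\}^\omega$, with coordinatewise addition modulo 2. Let $w$ be the $i$th unit vector $e_i$ with probability $2^{-i-1}$. Take $C=\omega$, $f(x,u,w)=x+w$, $g(x,u,w)=-u$ and $N=2$. Then $J_2^*\equiv-\infty$, and a policy is optimal if and only if

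$$
(8)\qquad\sum_i2^{-i}\mu_1(x+e_i)=\infty\quad\text{for all }x\in S.
$$

A limit measurable $\mu_1$ has the Baire property, so its restriction to some comeager set $G$ is continuous. Choose $x\in G$ with $x+e_i\in G$ for all $i$. Then $\mu_1(x+e_i)=\mu_1(x)$ for large $i$, and (8) fails.

To satisfy (8) we use the parity checks of Hamming codes. Divide $\omega$ into blocks $I_r$ of size $2^r$, $r\ge1$. Label the indices $i\in I_r$ bijectively by vectors $\ell_i\in\{0,1\}^r$, and let $s_r(x)=\sum_{i\in I_r}x(i)\ell_i$ modulo 2. For $c\in\prod_r\{0,1\}^r$, let $B_c$ be the Borel set of $x$ such that $s_r(x)=c_r$ for only finitely many $r$. It is invariant under addition of each $e_i$. On $B_c$ put

$$
h_c(x)=\sum_{\{r:\,s_r(x)=c_r\}}2^{\max I_r}.
$$

For every $x$ and $r$, some $i\in I_r$ has $s_r(x+e_i)=c_r$. So $h_c$ satisfies (8) at all $x\in B_c$.

Given a probability measure $q$ on $S$, we can choose $c_r$ with $q(s_r=c_r)\le2^{-r}$. Then $q(B_c)=1$ by the Borel–Cantelli lemma. In particular, the sets $B_c$ cover $S$.

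Under CH, well-order the sequences $c$ in type $\omega_1$, and let $\mu_1(x)=h_c(x)$ for the first $c$ with $x\in B_c$. By invariance, $\mu_1$ satisfies (8). It is Borel measurable on each $B_c$, and hence universally measurable.

## 5. The model with unrestricted policies

We now admit all functions from $S$ to $C$, as in [16, § 4]. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $q_1,q_2,\dots$ list the rational points of $\mathbb T$ without repetition.

If $h:\mathbb T\to\omega$ is Lebesgue measurable, then for some $k$

$$
(9)\qquad\lambda(\{t:h(t+q_j)=k\text{ for infinitely many }j\})>0.
$$

To see this, take $k$ with $\lambda(h=k)>0$. The set in (9) is then the upper limit of a sequence of sets having the same positive measure.

**PROPOSITION 4.** (a) *There is an analytic set of tests for which $\mathcal P$ is adequate and no universally measurable policy is acceptable.*

(b) *There is an analytic set of tests for which $\mathcal P$ is adequate if CH holds, and no policy is acceptable if CH fails.*

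*Proof.* We again apply Proposition 1, using tests with $b(i)=i$.

(a) Take $X=\mathbb T$. Let $K$ consist of the tests whose points are distinct and lie in one coset of the rationals. By the axiom of choice there is an $h$ that is injective on each coset, and it passes $K$. By (9), no Lebesgue measurable function passes $K$.

(b) Take $X=I\times I$. Let $K$ consist of the tests whose points list successively sets $A_1\times B_1$, $A_2\times B_2,\dots$, where $|A_n|=|B_n|=n$. The $n$th set occupies indices less than $n^3$. Under CH, the cube of the function $\theta$ of Lemma A.1(a) therefore passes $K$. If CH fails, Lemma A.1(b) shows that every function is constant along some test in $K$. Q.E.D.

So far the optimal cost has been the same in all frameworks. With three stages and costs unbounded in both directions, this is no longer so. We shall use the following hypothesis.

*Assumption E:* Some subset of $I$ of cardinality $\aleph_1$ has positive outer measure. Furthermore, for every family of $\aleph_1$ subsets of $I$, Lebesgue measure has a countably additive extension that measures all members of the family.

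Assumption E holds after $\aleph_2$ random reals are added to a model of the generalized continuum hypothesis. The extension property is due to Carlson [5]. For both properties see [9, § 552].

**PROPOSITION 5.** (a) *There is a continuous three-stage problem with a state $\bar x$ at which some policy has cost $-\infty$, while every universally measurable policy has cost $+\infty$.*

(b) *There is a continuous three-stage problem, with a state $\bar x$, that has the following properties when all policies are admitted. Under CH, $J_3^*=T^3(J_0)$. Under Assumption E, $J_3^*(\bar x)=+\infty$ and $T^3(J_0)(\bar x)=-\infty$. Hence the equality $J_3^*=T^3(J_0)$ for this problem is independent of ZFC.*

*Proof.* In both problems $*$ is an absorbing state with no cost.

(a) Let $S=\{\bar x,*\}\sqcup(\mathbb T\times\{1,2\})$. The disturbance consists of a uniform point of $\mathbb T$ and an independent integer $j\ge1$ having probability $2^{-j}$. From $\bar x$ the system moves at no cost to $(t,1)$, where $t$ is the uniform point. From $(t,1)$ it moves to $(t+q_j,2)$ at cost $2^j$. From $(t,2)$ it moves to $*$ at cost $-u$.

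Given $\pi$, put $h(t)=\mu_2(t,2)$. The cost of the last two stages from $(t,1)$ is the expectation over $j$ of $2^j-h(t+q_j)$. If $h$ is measurable, the positive part of this quantity has infinite expectation for all $t$ in the set in (9). Hence $J_{3,\pi}(\bar x)=+\infty$.

Now enumerate each coset of the rationals without repetition as $t_0,t_1,\dots$. Let $h(t_l)$ be the sum of $2^{j+1}$ over the pairs $(i,j)$ with $i<l$ and $t_i+q_j=t_l$. There are finitely many such pairs. For fixed $i$ and all large $j$, the point $t_i+q_j$ comes after $t_i$ in the enumeration, so $h(t_i+q_j)\ge2^{j+1}$. The cost from $(t,1)$ is then $-\infty$ for every $t$, and $J_{3,\pi}(\bar x)=-\infty$.

(b) Let $W=\bigsqcup_{m\ge1}(I^m\times I^m)$, and let $p$ equal $2^{-m}\lambda^{2m}$ on the $m$th summand. Let $S=\{\bar x,*\}\sqcup W\sqcup V$, where $V$ is a further copy of $I\times I$. Put $\kappa_m=2^{6m^2}$.

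From $\bar x$ the system moves to the state $w$, at cost $\kappa_m$ if $w$ lies in the $m$th summand. At $(s,t)\in I^m\times I^m$, the residue of $u$ modulo $m^2$ specifies a pair $(i,j)$, and the system moves at no cost to $(s_i,t_j)\in V$. From $V$ it moves to $*$ at cost $-u$.

We have $T^3(J_0)=-\infty$ except at $*$, where it is $0$. Constant policies show that $J_3^*=T^3(J_0)$ except possibly at $\bar x$. Moreover,

$$
J_{3,\pi}(\bar x)=\int^*\psi\,dp,\qquad\psi(s,t)=\kappa_m-\mu_2(s_i,t_j)\ \text{ on } I^m\times I^m,
$$

where $(i,j)$ is the pair specified by $\mu_1(s,t)$.

Assume CH, and take $\theta$ from Lemma A.1(a). Let $\mu_2(v)=2\kappa_{\theta(v)}$ for $v\in V$, and let $\mu_1$ specify a pair that maximizes $\theta(s_i,t_j)$. For almost every $(s,t)\in I^m\times I^m$ the coordinates are distinct. For such points the maximum is at least $m$, so $\psi(s,t)\le-\kappa_m$. Hence $J_{3,\pi}(\bar x)=-\infty$.

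Assume E instead, and let $\pi$ be arbitrary. Apply Lemma A.2 to the restriction of $\mu_2$ to $V$, obtaining $k$ and the sets $M_m$. On $M_m$ we have $\psi\ge\kappa_m-k$, whatever $\mu_1$ may be. So for all large $m$,

$$
\int^*\psi^+dp\ \ge\ (2^{6m^2}-k)\,2^{-m}\,2^{-5m^2}.
$$

The right side tends to infinity, and therefore $J_{3,\pi}(\bar x)=+\infty$. Q.E.D.

## Appendix A: Countable partitions of the square

The first lemma is classical. Part (a) is in the manner of Sierpiński's decomposition of the plane, and part (b) is an argument of Erdős and Hajnal [6].

**LEMMA A.1.** (a) *Under CH there is a function $\theta:I\times I\to\{1,2,\dots\}$ whose maximum on $A\times B$ is at least $n$ whenever $|A|=|B|=n\ge1$.*

(b) *If CH fails, then for each $h:I\times I\to\omega$ there is a $k$ such that, for every $n$, $h=k$ on some set $A\times B$ with $|A|=|B|=n$.*

*Proof.* (a) Let $\preceq$ well-order $I$ in type $\omega_1$. For each $t$ choose an injection $e_t$ of $\{s:s\preceq t\}$ into $\{1,2,\dots\}$. Put $\theta(s,t)=\theta(t,s)=e_t(s)$ for $s\preceq t$. If the last element $t$ of $A\cup B$ lies in $A$, then $\theta(t,\cdot)$ is injective on $B$ and so takes a value at least $n$. The other case is symmetric.

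(b) Take subsets $I_1,I_2$ of $I$ of cardinalities $\aleph_1,\aleph_2$. For each $t\in I_2$, the function $h(\cdot,t)$ takes some value infinitely often on $I_1$. One value $k$ serves for $\aleph_2$ points $t$. There are only $\aleph_1$ subsets of $I_1$ with $n$ elements, so for one such subset $A$ there are $\aleph_2$ points $t$ with $h=k$ on $A\times\{t\}$. Q.E.D.

The second lemma is a quantitative counterpart of part (b). We use the standard fact that the outer measure of a finite Cartesian product is the product of the outer measures.

**LEMMA A.2.** *Let Assumption E hold, and let $h:I\times I\to\omega$ be arbitrary. There is a $k$ such that, for all large $m$, the set*

$$
M_m=\{(s,t)\in I^m\times I^m:h(s_i,t_j)\le k\text{ for all }i,j\}
$$

*has outer Lebesgue measure at least $2^{-5m^2}$.*

*Proof.* Let $Y\subset I$ have cardinality $\aleph_1$ and positive outer measure. Let $\nu$ be an extension of $\lambda$ that measures all the sets

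$$
A^k_s=\{t:h(s,t)\le k\},\qquad s\in Y,\ k\in\omega.
$$

For each $s$ these sets increase to $I$. Hence for some $k$ the set $Y_k=\{s\in Y:\nu(A^k_s)\ge1/2\}$ has outer measure $\gamma>0$.

Fix $m$ and a Borel set $B\supset M_m$. Put $\zeta=2^{-4m-2}$, and define the Borel set

$$
G=\{s\in I^m:\lambda^m(B_s)\ge\zeta^m\}.
$$

Take any $s_1,\dots,s_{4m}\in Y_k$. The number of indices $i$ with $t\in A^k_{s_i}$ is at most $4m$, and its mean under $\nu$ is at least $2m$. It is therefore at least $m$ with $\nu$-probability at least $1/4$. There are at most $2^{4m}$ sets $D$ of $m$ indices, so for one of them

$$
A=\bigcap_{i\in D}A^k_{s_i}\quad\text{satisfies}\quad\lambda^*(A)\ge\nu(A)\ge\zeta.
$$

The section of $B$ at $(s_i)_{i\in D}$ contains $A^m$, and so $(s_i)_{i\in D}\in G$.

We have shown that $Y_k^{4m}$ is covered by at most $2^{4m}$ Borel sets, each of measure $\lambda^m(G)$. Thus $\lambda^m(G)\ge(\gamma/2)^{4m}$, and Fubini's theorem gives

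$$
\lambda^{2m}(B)\ge(\gamma/2)^{4m}\,2^{-4m^2-2m}.
$$

This bound does not depend on $B$, and it exceeds $2^{-5m^2}$ for all large $m$. Q.E.D.
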